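# Single-Teacher Ensemble Distillation Does Not Scale Beyond Two Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

How many distilled models must be combined to reproduce a model trained on the pooled data? For two agents performing kernel regression, Afonin and Karimireddy (2022) showed that an infinite signed ensemble suffices, and they proposed an extension to $M$ agents. We determine how far such ensembles can be improved. For condition number $\kappa$ and relative error $\varepsilon$, the optimal worst-case size is $\Theta(\log\kappa\cdot\log(1/\varepsilon))$ for two agents, but $M^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ for every $M\ge3$.

The lower bounds hold when all agents share one kernel and the ensemble is chosen with full knowledge of the data. With four agents, beating the zero predictor by a fixed margin can require a constant fraction as many models as there are training points. The exponential blow-up also survives a uniformly random split of the data. Letting students learn from several teachers removes it, and we determine the trade-off between the number of trained models and the number of such steps, up to constants in the exponent.

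## 1 Introduction

> "Two is company, three is a crowd." – English proverb

In model-agnostic federated learning, an agent can fit a model on its own inputs and query the models of its peers. The basic operation is knowledge distillation (KD): an agent relabels its inputs with the predictions of a teacher and trains a student on them.

Afonin and Karimireddy (2022) analyzed this operation in kernel regression. A model passed back and forth between two agents decays to zero, but the alternating sum of all the intermediate models recovers the centralized solution. They called this *ensembled knowledge distillation* (EKD). It is the only scheme in their paper that reaches the optimum, and they identified its size, up to 500 models in their experiments, as the obstacle to using it. This leads to our question:

> *How small can an ensemble of distilled models be if it must match centralized training?*

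**Simple extensions.** For $M$ agents, their appendix proposes, without proof, to pass models around a ring and again take the alternating sum. This formula is incorrect. Give each of three agents one point with label 1, use no ridge, and let the kernel matrix have diagonal entries 1 and off-diagonal entries $\rho\in(0,1)$. The formula puts coefficient $1/(1+\rho)$ on each point, whereas the centralized model has $1/(1+2\rho)$.

One repair is to include every order in which the agents can be visited, at exponential cost. One might hope that better orders or learned weights avoid this cost. We prove that they do not.

**Our contributions.**

- For two agents, we thin EKD from $\Theta(\kappa\log(1/\varepsilon))$ to $\Theta(\log\kappa\log(1/\varepsilon))$ members and prove that this is optimal.
- For $M\ge3$ agents, we prove that the optimal size is $M^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$. For $M\ge4$, the growth factor per round lies between $M-2$ and $M-1$.
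- We show that the blow-up does not require data heterogeneity. It occurs when one dataset is split at random among four or more agents.
- We separate single-teacher from multi-teacher distillation exponentially, and we quantify how often teachers must be combined.

## 2 Related work

**KD in federated learning.** The closest work is Afonin and Karimireddy (2022), whose framework we use. Predd et al. (2006) train kernel models collaboratively through shared examples. Park et al. (2024) obtain nearly minimax statistical rates by averaging all agents' predictions on public inputs in every round. We know of no earlier lower bound on the size of an EKD-type ensemble.

**KD analysis.** Mobahi et al. (2020) analyze repeated self-distillation in kernel regression. Lecoiu et al. (2026) find how many self-distillation steps are needed for optimal shrinkage under spiked covariance. The benefit of several teachers is often attributed to variance reduction (e.g. Flouro and Chadwick, 2026). Our separation involves no noise.

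**Projections and iteration complexity.** With a common kernel and no ridge, EKD is Aronszajn's (1950) series for the projection onto a sum of two subspaces. Our results show that this series has no sparse analogue for three subspaces. Kopecká and Müller (2014) found a different gap between two and three subspaces, concerning convergence of products of projections.

Lower bounds on communication rounds (Arjevani and Shamir, 2015) and on matrix–vector products (Dereziński et al., 2026) are polynomial in the condition number. They correspond to the *degree* of an approximating polynomial. We bound the *number of monomials* of a noncommutative polynomial whose degree and coefficients are unrestricted.

**Borrowed ideas.** The two-agent scheme is an integer-exponent version of approximating $1/x$ by exponential sums (Braess and Hackbusch, 2005). Our layered instances build on the tridiagonal example of Nesterov (2004). Bounding a number of terms by a matrix rank is standard in algebraic complexity (Nisan, 1991). The three-agent instance was suggested by two known facts: local operations cannot increase Schmidt rank (Lo and Popescu, 2001), and a product of positive definite matrices can be a rotation (Ballantine, 1968). The random-split argument uses graph folding (Stallings, 1983).

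## 3 Framework and setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\alpha\|_A^2=\alpha^\top A\alpha$. Logarithms are natural unless a base is shown. The letter $C$ and all implied constants are universal.

**Federated kernel regression.** The inputs $x_1,\dots,x_N$, with labels $y\ne0$, are partitioned among $M$ agents. All agents use a kernel $k$ and a ridge $c\ge0$, into which we absorb the usual factor $N$. Let $K$ be the kernel matrix, and assume that $A=K+cI$ is positive definite.

We identify $\alpha\in\mathbb R^N$ with the model $\sum_v\alpha[v]\,k(\cdot,x_v)$, whose predictions on the inputs are $K\alpha$. The centralized model is $\alpha^\star=A^{-1}y$. We measure error by

$$\operatorname{err}(\alpha)=\|\alpha-\alpha^\star\|_A\,/\,\|\alpha^\star\|_A .$$

For $c=0$ this is the relative error in the kernel norm. The zero predictor has error 1.

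**Chains and ensembles.** Let $A_{ii}$ be the diagonal block of agent $i$. Let $F_i$ be the $N\times N$ matrix equal to $A_{ii}^{-1}$ on that block and zero elsewhere. When agent $i$ fits labels $z$, it obtains the model $F_iz$. A word $w=(i_1,\dots,i_l)$ of agents defines the *chain model*

$$g_w=F_{i_l}K\cdots F_{i_2}K\,F_{i_1}y .$$

Here agent $i_1$ fits its true labels, and each later agent distills the preceding model. An *ensemble of size $s$* is a real linear combination of at most $s$ chain models. The words may be arbitrarily long, and both words and weights may depend on the entire instance.

**Condition number.** Let $D=\operatorname{diag}(A_{11},\dots,A_{MM})$. The condition number of an instance is the ratio of the extreme eigenvalues of $D^{-1}A$. For two agents and $c=0$, it equals $(1+\cos\phi)/(1-\cos\phi)$, where $\phi$ is the angle between the datasets used by Afonin and Karimireddy.

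Let $S_M(\kappa,\varepsilon)$ be the least $s$ such that every $M$-agent instance with condition number at most $\kappa$ has an ensemble of size $s$ and error at most $\varepsilon$.

**Theorem 1.** *There is a universal $\kappa_0$ such that, for all $c\ge0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/20$,*

$$S_2(\kappa,\varepsilon)=\Theta\Big(\log\kappa\,\log\frac1\varepsilon\Big),\qquad \log S_M(\kappa,\varepsilon)=\Theta\Big(\sqrt\kappa\,\log\frac1\varepsilon\,\log M\Big)\quad\text{for }M\ge3 .$$

**Remark.** All our lower bounds hold with the linear kernel, and they extend to test error on standard Gaussian inputs. There they cover *every* measurable way of aggregating the members' predictions, so stacking a neural network on the ensemble does not help (Appendix A). A common kernel is a special case of heterogeneous kernels, so the lower bounds apply in that setting too. The upper bounds assume a common kernel.

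Theorem 1 follows from the propositions in the next two sections. All proofs are in the appendix.

## 4 Ensembles with two agents

Let $J=D^{-1}A-I$. For any number of agents, $JF_j=\sum_{i\ne j}F_iKF_j$. Hence

$$J^lD^{-1}y=\sum_w g_w, \tag{1}$$

where $w$ ranges over the $M(M-1)^l$ words of length $l+1$ with no two consecutive letters equal. Moreover, $D^{-1}y=(I+J)\alpha^\star$, and $J$ is self-adjoint for the $A$-inner product. So every polynomial $p$ satisfies

$$\operatorname{err}\big(p(J)D^{-1}y\big)\le\max_{x\in\operatorname{spec}J}|1-(1+x)p(x)|. \tag{2}$$

For $M=2$, each monomial of $p$ costs two models. EKD is the choice $p(x)=1-x+x^2-\cdots$, whose truncation needs $\Theta(\kappa\log(1/\varepsilon))$ members in the worst case.

**Algorithm.** Late models change slowly, so most of them can be discarded.

a. Run alternating distillation from both agents, as in EKD.

b. Group the rounds into blocks of doubling length.

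c. Keep $O(\log(1/\varepsilon))$ models from each block, weighted by a quadrature rule.

**Proposition 2.** *For $\kappa\ge1$ and $0<\varepsilon<1$,*

$$S_2(\kappa,\varepsilon)\le4\,\big(1+\lceil\log_2\kappa\rceil\big)\,\big\lceil\log_{3/2}(8/\varepsilon)\big\rceil .$$

*The words and weights depend only on $\kappa$ and $\varepsilon$.*

This reduces storage and inference cost. The number of training steps remains $O(\kappa\log(1/\varepsilon))$. In the worst case, adapting the ensemble to the data gains only a constant factor.

**Proposition 3.** *Let $\kappa>1$ and let $s\ge(\log\kappa)/(4\pi)$ be an integer. There is a two-agent instance with condition number $\kappa$ on which every ensemble of size $s$ has error at least $\frac12\exp(-2\pi^2s/\log\kappa)$.*

## 5 Ensembles with three or more agents

### 5.1 Theoretical analysis

Define

$$q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad t=\left\lceil\frac{\log(2/\varepsilon)}{\log(1/q_\kappa)}\right\rceil .$$

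In the range of Theorem 1, $t=\Theta(\sqrt\kappa\log(1/\varepsilon))$. A Chebyshev polynomial in (2) needs only words of length at most $t$.

**Proposition 4.** *For $M\ge3$ and $\kappa>1$, we have $S_M(\kappa,\varepsilon)\le3(M-1)^t$. Also, every instance has an ensemble of size $N$ and error zero.*

This exhaustive scheme is close to optimal.

**Proposition 5.** *Let $M\ge4$, $n\ge1$ and $0<q<1$. There is an instance with $(M-2)^n\le N\le2(M-2)^n$ and condition number at most $\big(\frac{1+q}{1-q}\big)^2$ on which every ensemble of size $s$ satisfies*

$$\operatorname{err}^2\ge q^{2n}\Big(1-\frac{s}{(M-2)^n}\Big).$$

*Consequently, for $\kappa>1$ and $\varepsilon\le1/2$,*

$$\tfrac34\,(M-2)^{\,t-\sqrt\kappa-2}\le S_M(\kappa,\varepsilon)\le3\,(M-1)^t .$$

The data points form a tree, and the kernel vanishes between distinct non-neighbors. The neighbors of each point belong to different agents. A student therefore sees its teacher at no more than one input, and every chain model is supported on a single point. The centralized model has weight on all the leaves.

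### 5.2 Three agents and the connection to matrix rank

For $M=3$ that tree is a path, and the argument gives no growth. The following result needs a different construction.

**Proposition 6.** *Let $n\ge1$ and $1/2\le q<1$. There is a three-agent instance with $N=(43n+1)4^n$ and condition number at most $C/(1-q)^2$ on which every ensemble of size $s$ satisfies*

$$\operatorname{err}^2\ge q^{Cn}\Big(1-\frac s{2^n}\Big).$$

We arrange the data in layers and view the coefficients on each layer as a $2^n\times2^n$ matrix. The kernel between consecutive layers is a Kronecker product, so distillation maps rank-one matrices to rank-one matrices. The centralized solution involves a matrix inverse, which can create rank. We design a stage of 43 layers that doubles its rank while keeping the nonzero singular values equal. After $n$ stages, approximating it takes exponentially many rank-one terms.

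These instances also rule out very modest accuracy.

**Corollary 7.** *Fix $\eta\in(0,1)$ and $M\ge3$. For infinitely many $N$, there is an instance with condition number $O(\eta^{-2}\log^2N)$ such that:*

- *Any ensemble with $\operatorname{err}^2\le1-\eta$ has size $\Omega(\eta\sqrt{N/\log N})$ if $M=3$, and size $\Omega(\eta N)$ if $M\ge4$.*
- *No finite or convergent infinite linear combination of the models generated around the ring $1\to2\to\cdots\to M\to1$ has $\operatorname{err}^2\le1-\eta$.*

The order $N$ is optimal by Proposition 4. The second statement shows that no reweighting repairs the ring version of EKD.

## 6 Additional variants

### 6.1 Randomly split data

Afonin and Karimireddy identify data heterogeneity as the main obstacle to distillation, and the partitions above are adversarial. We now consider their "same data" setting, in which one dataset is divided at random.

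**Proposition 8.** *Let $n\ge1$ and $0<q<1$. There is a dataset of size $N=2^{n+1}-1$ for which every partition has condition number at most $2\big(\frac{1+q}{1-q}\big)^2$, and for which the following holds. Assign its points independently and uniformly to $M\ge4$ agents. With probability at least $0.99$, for every $s$, every ensemble of size $s$ satisfies*

$$\operatorname{err}^2\ge q^{2n}\Big(1-\sqrt{300\,s\,2^{-n/8}}\Big).$$

Take $q=1-1/(400n)$. Two agents sharing this dataset reach error $0.01$ with $O(\log\log N)$ members, by Proposition 2. Four agents sharing it at random need $\Omega(N^{1/8})$ members to reach error $0.99$.

### 6.2 Several teachers

Consider a protocol that trains models $g_1,\dots,g_T$ in order, with

$$g_j=F_{i_j}\Big(a_jy+\sum_{l<j}b_{jl}Kg_l\Big), \tag{3}$$

and outputs a linear combination of them. All choices may depend on the instance. This class contains the alternating, averaged, parallel and ensembled schemes of Afonin and Karimireddy, as well as residual fitting.

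Call $g_l$ a *teacher* of $g_j$ if $b_{jl}\ne0$. A step with at least two teachers is a *merge*. Mixing one teacher with the true labels is not a merge. The *merge depth* is the largest number of merges along a directed path of teachers and students.

Let $T_M(\kappa,\varepsilon,r)$ be the least $T$ that achieves error at most $\varepsilon$, with merge depth at most $r$, on every instance with condition number at most $\kappa$.

**Proposition 9.** *For $M\ge3$, $\kappa>1$ and $r\ge0$,*

$$S_M(\kappa,\varepsilon)^{1/(r+2)}\le T_M(\kappa,\varepsilon,r)\le2(r+1)M\,(M-1)^{t/(r+1)} .$$

*Hence, in the range of Theorem 1 and for $r+1\le t/\log t$,*

$$\log T_M(\kappa,\varepsilon,r)=\Theta\Big(\frac{\sqrt\kappa\,\log(1/\varepsilon)\,\log M}{r+1}\Big).$$

For fixed $M$, training only polynomially many models in $t$ therefore requires merge depth $\Omega(t/\log t)$, and this depth suffices. Merging in every round gives a correct $M$-agent form of EKD. It is the classical block Jacobi method with Chebyshev acceleration.

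**Algorithm.**

a. Each agent fits its true labels.

b. In each of the next $t-1$ rounds, each agent fits the average prediction of the other agents' models from the previous round.

c. The output gives weight $(M-1)^lp_l$ to every model from round $l=0,\dots,t-1$, where $\sum_lp_lx^l$ is the polynomial used for Proposition 4.

The models of round $l$ sum to $(M-1)^{-l}J^lD^{-1}y$, so this achieves error $\varepsilon$ with $Mt$ models. For three agents, one teacher per student requires $2^{\Theta(t)}$ models, whereas two teachers per student require at most $3t$.

## 7 Conclusion

With two agents, the EKD ensemble can be made logarithmic in the condition number. With three or more, every choice of chains and weights needs exponentially many members in the worst case. Efficient protocols of the form (3) must combine teachers repeatedly during training.

Our datasets are worst-case constructions. Their size is exponential in $t$, as it must be, since $N$ members always suffice. We also assume that every student trains on all of its agent's inputs and on no others. Three questions remain open: the exact base of the exponential, random splits among exactly three agents, and independent Gaussian data.

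## References

- A. Afonin and S. P. Karimireddy. Towards model-agnostic federated learning using knowledge distillation. *ICLR*, 2022. arXiv:2110.15210.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.
- C. S. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- D. Braess and W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.*, 2005.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- A. R. Flouro and S. P. Chadwick. Multi-teacher ensemble distillation: a mathematical framework for probability-domain knowledge aggregation. arXiv:2601.09165, 2026.
- H. Kesten. Symmetric random walks on groups. *Trans. AMS*, 1959.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.
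- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- H.-K. Lo and S. Popescu. Concentrating entanglement by local actions: beyond mean values. *Phys. Rev. A*, 2001.
- H. Mobahi, M. Farajtabar and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
- S. Park, K. Hong and G. Hwang. A kernel perspective on distillation-based collaborative learning. *NeurIPS*, 2024. arXiv:2410.17592.
- J. B. Predd, S. R. Kulkarni and H. V. Poor. Distributed kernel regression: an algorithm for training collaboratively. arXiv:cs/0601089, 2006.
- J. R. Stallings. Topology of finite graphs. *Invent. Math.*, 1983.

## Appendix A: Realizing the instances

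Each lower bound specifies a positive definite matrix $A$, labels $y$ and a partition. Given $c\ge0$ and $\delta\in(0,1)$, multiply $A$ and $y$ by a common constant so large that $K:=A-cI\succeq(1-\delta)A$. This leaves $\alpha^\star$, the error and the condition number unchanged. The columns of $K^{1/2}$ are inputs that realize $K$ with the linear kernel. Our arguments about supports and ranks are unaffected by the scaling, so we omit it below.

For a test input $x\sim\mathcal N(0,I)$, the predictions $\langle K^{1/2}\alpha,x\rangle$ of any finite set of models are jointly Gaussian and centered. The conditional expectation of the centralized prediction, given the members' predictions, is therefore linear in them. So any measurable aggregator has mean squared distance from the centralized prediction at least

$$\min_\alpha\|\alpha-\alpha^\star\|_K^2\ \ge\ (1-\delta)\,\|\alpha^\star\|_K^2\,\min_\alpha\operatorname{err}(\alpha)^2,$$

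where $\alpha$ ranges over the span of the members.

We will use the Eckart–Young theorem: the squared Frobenius distance from a matrix to the matrices of rank at most $s$ is the sum of its squared singular values after the largest $s$.

## Appendix B: Two agents

**Proof of Proposition 2.** Conjugation by $\operatorname{diag}(I,-I)$ sends $J$ to $-J$. Its spectrum is therefore symmetric and lies in $[-\rho,\rho]$, where $\rho=\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}$.

Take $p(x)=(1-x)P(x^2)$. By (1), each monomial of $P$ costs four models. By (2), it suffices to have $|1-(1-z)P(z)|\le\varepsilon$ on $[0,\rho^2]$.

Let $d=\lceil\log_{3/2}(8/\varepsilon)\rceil$ and $H=d\,2^{\lceil\log_2\kappa\rceil}$. The polynomial $P_0(z)=\sum_{l<H}z^l$ satisfies

$$|1-(1-z)P_0(z)|=z^H\le e^{-4d}\le\varepsilon/2 .$$

Keep its first $d$ terms. For each $m\in\{d,2d,4d,\dots\}$ with $m<H$, apply Carathéodory's theorem for cones in $\mathbb R^d$. It gives a nonnegative measure $\nu_m$, supported on at most $d$ integers of $[m,2m)$, whose moments of orders $0,\dots,d-1$ equal those of the counting measure on that block. Define $P$ by replacing $\sum_{m\le l<2m}z^l$ with $\sum_l\nu_m(l)z^l$. It has at most $d(1+\lceil\log_2\kappa\rceil)$ monomials, and $P(0)=P_0(0)$.

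For $z=e^{-\lambda}$ and $m\le l<2m$, expand

$$z^l=e^{-2\lambda m}\sum_{j\ge0}\frac{(\lambda(2m-l))^j}{j!}.$$

The terms with $j<d$ form a polynomial in $l$ on which the two measures agree. The remaining terms have a nonnegative sum that is at most $e^{-2\lambda m}(2/3)^de^{3\lambda m/2}$. Both measures have mass $m$, and $1-z\le\lambda$. Thus

$$(1-z)|P(z)-P_0(z)|\le(2/3)^d\sum_m\lambda m\,e^{-\lambda m/2}\le2(2/3)^d\sum_m\int_{m/2}^m\lambda e^{-\lambda x/2}dx\le4(2/3)^d\le\frac\varepsilon2 .\qquad\square$$

**Proof of Proposition 3.** Let $h=(\log\kappa)/(4s)$ and $u=\pi/h\ge1$. For $a=1,\dots,2s$, put $z_a=\tanh(ah)$ and $v_a=\cosh(ah)^{-1/2}$. Each agent has $(2s)^2$ points, indexed by pairs $(a,b)$. Set

$$A=\begin{pmatrix}I&Z\\Z&I\end{pmatrix},\qquad Z=\operatorname{diag}\big(\sqrt{z_az_b}\big),\qquad y_1[a,b]=v_av_b,\qquad y_2=0 .$$

The condition number is $(1+z_{2s})/(1-z_{2s})=e^{4sh}=\kappa$.

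View each agent's coefficients as a $2s\times2s$ matrix. The labels have rank one, and $Z$ only rescales rows and columns. Every chain model therefore has rank at most one. So the first block $\alpha_1$ of an ensemble of size $s$ has rank at most $s$.

We have $\alpha_1^\star[a,b]=v_av_b/(1-z_az_b)$ and $1-z_az_b=v_a^2v_b^2\cosh((a-b)h)$. Hence

$$G[a,b]:=v_av_b\,\alpha^\star_1[a,b]=\operatorname{sech}((a-b)h).$$

Since $\int_{\mathbb R}\operatorname{sech}=\pi$, it follows that

$$\|\alpha^\star\|_A^2=y^\top\alpha^\star=\sum_{a,b}G[a,b]\le2s(1+u).$$

The Fourier transform of $\operatorname{sech}x$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, for $|\omega|\le\pi$,

$$\sum_{l\in\mathbb Z}\operatorname{sech}(lh)e^{-il\omega}=u\sum_{j\in\mathbb Z}\operatorname{sech}\frac{u(\omega+2\pi j)}2\ge u\,e^{-\pi u/2}.$$

The left side is the symbol of the Toeplitz matrix $G$. So all $2s$ eigenvalues of $G$ are at least $ue^{-\pi u/2}$.

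Minimizing over the second block, and then applying Eckart–Young, gives

$$\|\alpha-\alpha^\star\|_A^2\ge\sum_{a,b}(1-z_az_b)\big(\alpha_1[a,b]-\alpha_1^\star[a,b]\big)^2\ge\sum_{a,b}\big(v_av_b\alpha_1[a,b]-G[a,b]\big)^2\ge s\,u^2e^{-\pi u}.$$

Thus $\operatorname{err}^2\ge u^2e^{-\pi u}/(2(1+u))\ge e^{-\pi u}/4$. Substituting $u=4\pi s/\log\kappa$ finishes the proof. $\square$

**Theorem 1 for $M=2$.** Put $X=\log\kappa\cdot\log(1/(2\varepsilon))/(2\pi^2)$. For $\varepsilon\le1/20$ and large $\kappa$, the integer $s=\lceil X\rceil-1$ is at least $(\log\kappa)/(4\pi)$, because $\log10>\pi/2$. Proposition 3 then gives $S_2\ge X$. Proposition 2 gives the matching upper bound.

## Appendix C: The upper bound and the tree instance

**Proof of Proposition 4.** The spectrum of $D^{-1}A$ lies in some interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. The Chebyshev polynomial $Q_t$ of degree $t$ for this interval, normalized by $Q_t(0)=1$, has real roots and satisfies $|Q_t|\le2q_\kappa^t\le\varepsilon$ on the interval.

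Define $p$ by $Q_t(1+x)=1-(1+x)p(x)$. By (1) and (2), the ensemble $p(J)D^{-1}y$ has error at most $\varepsilon$ and size at most $M\sum_{l<t}(M-1)^l\le3(M-1)^t$.

Letting $\varepsilon\to0$ shows that the span of the chain models contains $\alpha^\star$. This span has a basis of at most $N$ chain models. $\square$

**Layered instances.** The remaining lower bounds share one template. Split the coordinates into layers, $\alpha=(\alpha_0,\dots,\alpha_H)$, so that subscripts on $\alpha$ now denote layers. Given matrices $R_h$ and invertible matrices $L_h$ for $1\le h\le H$, put $L_0=\sqrt{1-q^2}\,I$ and define

$$(B\alpha)_0=L_0\alpha_0,\qquad(B\alpha)_h=L_h\alpha_h-R_h\alpha_{h-1}.$$

For a unit vector $\psi$, set $A=B^\top B$ and $y=B^\top(\psi,0,\dots,0)$. The labels equal $\sqrt{1-q^2}\,\psi$ on layer 0 and vanish elsewhere. For $h\ge j$, define the *transfer matrix*

$$\Phi_{h,j}=(L_h^{-1}R_h)\cdots(L_{j+1}^{-1}R_{j+1}),\qquad\Phi_{j,j}=I.$$

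**Lemma 10.** *We have $\alpha^\star_H=\Phi_{H,0}\psi/\sqrt{1-q^2}$, and every $\alpha$ satisfies*

$$\operatorname{err}(\alpha)^2\ge\frac{\|\alpha_H-\alpha_H^\star\|^2}{\sum_{j=0}^H\|\Phi_{H,j}L_j^{-1}\|^2}.$$

*Proof.* Forward substitution shows that block $(h,j)$ of $B^{-1}$ is $\Phi_{h,j}L_j^{-1}$ for $h\ge j$, and zero otherwise. Since $B\alpha^\star=(\psi,0,\dots,0)$, this gives $\alpha_H^\star$. It also gives $\|\alpha^\star\|_A=1$.

Let $e=B(\alpha-\alpha^\star)$, so that $\|e\|=\operatorname{err}(\alpha)$. Then $\alpha_H-\alpha_H^\star=\sum_j\Phi_{H,j}L_j^{-1}e_j$, and Cauchy–Schwarz gives the claim. $\square$

**The tree.** Take the levels of a complete $b$-ary tree of depth $H=n$ as layers. Define $(W_h\alpha_{h-1})[v]=\alpha_{h-1}[\operatorname{parent}(v)]/\sqrt b$, which is an isometry. Set $L_h=I$, $R_h=qW_h$ and $\psi=1$.

The denominator in Lemma 10 equals

$$\frac{q^{2n}}{1-q^2}+\sum_{j=1}^nq^{2(n-j)}=\frac1{1-q^2}.$$

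The vector $\alpha_n^\star$ is constant on the leaves and has squared norm $q^{2n}/(1-q^2)$. So if $\alpha$ is nonzero on at most a fraction $\theta$ of the leaves, then

$$\operatorname{err}(\alpha)^2\ge q^{2n}(1-\theta). \tag{4}$$

The off-diagonal entries of $A$ are supported on tree edges. Its diagonal $\Delta$ equals 1 at the root and the leaves, and $1+q^2$ elsewhere. Moreover,

$$|\alpha^\top(A-\Delta)\alpha|\le q\|\alpha_0\|^2+2q\sum_{0<h<n}\|\alpha_h\|^2+q\|\alpha_n\|^2 .$$

It follows that

$$\frac{(1-q)^2}{1+q^2}\Delta\preceq A\preceq\frac{(1+q)^2}{1+q^2}\Delta,\qquad(1-q)^2I\preceq A\preceq(1+q)^2I. \tag{5}$$

**Proof of Proposition 5.** Take $b=M-2$ and give the root to agent 1. Assign the children of each vertex to distinct agents, avoiding the owners of that vertex and of its parent. Then $D=\Delta$, and (5) bounds the condition number.

The vector $Ke_v$ is supported on the closed neighborhood of $v$, which contains at most one point of each agent. Each $F_i$ is diagonal. By induction, every chain model is supported on at most one vertex. Now apply (4) with $\theta=s/b^n$.

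For the consequence, take $q=q_\kappa$ and $n=\lfloor\log(1/(2\varepsilon))/\log(1/q)\rfloor$. Then $q^n\ge2\varepsilon$, so error at most $\varepsilon$ forces $s\ge\frac34(M-2)^n$. This also holds trivially if $n=0$. Since $\log(1/q)\ge2/\sqrt\kappa$, we have $t-n\le\sqrt\kappa+2$. $\square$

In the range of Theorem 1, this $n$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. Also $\log(M-2)\ge\frac12\log M$. This proves Theorem 1 for $M\ge4$.

## Appendix D: Three agents

Work on a tensor product of two Euclidean spaces. A *link* is a pair $(R,L)$ of invertible matrices such that $L^\top R$ is a Kronecker product. A *segment* is a sequence of links $(R_1,L_1),\dots,(R_l,L_l)$ for which

$$R_1^\top R_1,\qquad L_l^\top L_l,\qquad L_h^\top L_h+R_{h+1}^\top R_{h+1}\quad(1\le h<l)$$

are all scalar multiples of $I$. Its transfer is $(L_l^{-1}R_l)\cdots(L_1^{-1}R_1)$. A concatenation of segments is a segment, and the transfers multiply.

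**Lemma 11.** *On $\mathbb R^2\otimes\mathbb R^2$ there is a segment of 42 links whose transfer $U$ is orthogonal and maps $\varphi=e_0\otimes(e_0+e_1)/\sqrt2$ to $-(e_1\otimes e_0+e_0\otimes e_1)/\sqrt2$.*

*Proof.* Index the coordinates by $(a,b)\in\{0,1\}^2$. Let $X=\operatorname{diag}(u_av_b)$ and $X'=\operatorname{diag}(u_{1-a}v_b)$, where $(u_0,u_1)=(\frac12,1)$ and $v_0,v_1\in(0,1)$. Consider the three pairs

$$\big(I,\ X^{1/2}\big),\qquad\big((I-X)^{1/2},\ (I-X')^{1/2}\big),\qquad\big(X'^{1/2},\ I\big).$$

The first and third are links because $X^{1/2}$ and $X'^{1/2}$ are Kronecker products. The second is a link because the diagonal entries $(1-v_b/2)(1-v_b)$ of $(I-X)(I-X')$ depend only on $b$. All four matrices in the definition of a segment equal $I$.

The transfer of this segment is $\big(X'(I-X)X^{-1}(I-X')^{-1}\big)^{1/2}$. For fixed $b$, it acts on the first factor as

$$\operatorname{diag}(\lambda_b,\lambda_b^{-1}),\qquad\lambda_b^2=\frac{2-v_b}{1-v_b}.$$

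Any values $\lambda_0,\lambda_1>\sqrt2$ are attainable. Exchanging $X$ and $X'$ gives a segment with the inverse transfer.

Let $\lambda>1$ satisfy $\lambda+\lambda^{-1}=\sqrt6$, and put $\Lambda=\operatorname{diag}(\lambda,\lambda^{-1})$. Let $O$ be the rotation by $\pi/4$. Concatenate three pieces:

1. the segment with $(\lambda_0,\lambda_1)=(2,2\lambda)$;
2. the segment whose transfer is the inverse of that for $(\lambda_0,\lambda_1)=(2,2)$;
3. the single link $(O\otimes I,I)$.

These seven links act on the first factor as $O$ when $b=0$, and as $O\Lambda$ when $b=1$.

The matrix $O\Lambda$ has determinant 1 and trace $\sqrt3$. Its eigenvalues are $e^{\pm i\pi/6}$, so $(O\Lambda)^6=-I$. Six repetitions of the seven links therefore have transfer

$$U=O^6\otimes e_0e_0^\top-I\otimes e_1e_1^\top .$$

This matrix is orthogonal, and $O^6e_0=-e_1$ gives the stated value of $U\varphi$. $\square$

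**Proof of Proposition 6.**

*The instance.* Append the link $(qI,I)$ to the segment of Lemma 11. This gives a *stage* of 43 links with transfer $qU$.

Let each layer be $(\mathbb R^2\otimes\mathbb R^2)^{\otimes n}$, viewed as the space of matrices with rows $(a_1,\dots,a_n)$ and columns $(b_1,\dots,b_n)$. Concatenate $n$ stages, with stage $j$ acting on $(a_j,b_j)$ and as the identity on the other pairs. The result is a segment of $H=43n$ links with respect to the row–column factorization.

Use these links in the layered template with $\psi=\varphi^{\otimes n}$, which has rank one. Give layer $h$ to agent $1+(h\bmod3)$.

*Chain models have rank at most one.* The matrix $A$ is block tridiagonal in the layers. Its diagonal blocks are scalar, with values in $\{1,\,2,\,1+q^2,\,2-q^2\}$. Hence $I\preceq D\preceq2I$, and each $F_i$ is scalar on each layer.

The off-diagonal blocks are $-L_h^\top R_h$ and their transposes. As Kronecker products, they act on matrices by $Y\mapsto PYP'^\top$, which cannot increase rank. The layers $h-1$, $h$ and $h+1$ have different owners. By induction, every chain model is supported on one layer and has rank at most one there.

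*The target has full rank.* We have $\Phi_{H,0}=q^nU^{\otimes n}$. The matrix $(U\varphi)^{\otimes n}$ has $2^n$ singular values, all equal to $2^{-n/2}$. If at most $s$ members of an ensemble are nonzero on the last layer, Eckart–Young gives

$$\|\alpha_H-\alpha_H^\star\|^2\ge\frac{q^{2n}}{1-q^2}\Big(1-\frac s{2^n}\Big). \tag{6}$$

*The error bound.* Put $\gamma=q^{1/43}$, so that $1-\gamma\ge(1-q)/43$ and $1-\gamma^2\ge(1-q^2)/43$. The product $\Phi_{h,j}$ consists of at least $(h-j)/43-2$ complete stages, each of norm $q$, and at most 84 other factors of bounded norm. Since $q\ge1/2$, we get $\|\Phi_{h,j}\|=O(\gamma^{h-j})$. Also $\|L_j^{-1}\|=O(1)$ for $j\ge1$.

Hence, for a universal $C_1\ge1$,

$$\sum_{j=0}^H\|\Phi_{H,j}L_j^{-1}\|^2\le\frac{q^{2n}+C_1(1-q^{2n})}{1-q^2}.$$

Bernoulli's inequality gives $x/(x+C_1(1-x))\ge x^{C_1}$ for $0<x\le1$. Together with (6) and Lemma 10, this yields

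$$\operatorname{err}^2\ge q^{2C_1n}(1-s/2^n).$$

*The condition number.* The blocks of $B$ are bounded, so $\|B\|=O(1)$. The block columns $j\ge1$ of $B^{-1}$ form a sum of block diagonals of norms $O(\gamma^l)$, for $l\ge0$. Their total norm is $O(1/(1-q))$. Block column 0 has squared norm

$$O\Big(\frac1{1-q^2}\sum_h\gamma^{2h}\Big)=O\big((1-q)^{-2}\big).$$

Thus $\|A\|\,\|A^{-1}\|=O((1-q)^{-2})$. Since $I\preceq D\preceq2I$, the same bound holds for the condition number of the instance. Taking $C\ge2C_1$ large enough proves both claims. $\square$

**Theorem 1 for $M=3$.** For $\kappa\ge4C$, take $q=1-\sqrt{C/\kappa}$. Let $n$ be the largest integer with $q^{Cn}\ge4\varepsilon^2$. For large $\kappa$, we have $n=\Theta(\sqrt\kappa\log(1/\varepsilon))$, and Proposition 6 gives $S_3\ge\frac342^n$. Proposition 4 gives the upper bound. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 7.** Take $q=1-\eta/(4n)$ in Proposition 5 and $q=1-\eta/(2Cn)$ in Proposition 6. The condition number is $O(n^2/\eta^2)$, and

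$$\operatorname{err}^2\ge1-\eta/2-s/b^n,\qquad b=\max(2,M-2).$$

So $\operatorname{err}^2\le1-\eta$ forces $s\ge\eta b^n/2$. This is the first claim.

In both proofs, only members that are nonzero on the last layer count towards $s$. Ring chains starting at agents other than 1 are zero. The ring chain starting at agent 1 never steps back to the previous agent, because $M\ge3$. It therefore advances one layer per step until it vanishes. So at most one ring model is nonzero on the last layer, and the bound applies with $s=1$ to the whole span of the ring models, which is closed. Take $b^n>2/\eta$. $\square$

## Appendix E: Random splits

**Proof of Proposition 8.** Use the tree of Appendix C with $b=2$.

*The condition number.* Fix any partition. Since the graph is a tree, there is a diagonal sign matrix $\Sigma$ that changes sign exactly across the edges whose endpoints have different owners. Then $2D-A=\Sigma A\Sigma\succ0$, so the eigenvalues of $D^{-1}A$ are at most 2. By (5), they are at least $\lambda_{\min}(A)/\lambda_{\max}(D)\ge(1-q)^2/(1+q)^2$.

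*Folding.* Let $\mathbb T$ be the infinite $(M-1)$-regular tree, colored by agents so that every closed neighborhood contains each color exactly once. For $\xi\in\mathbb T$, let $\xi\cdot i$ be the vertex of color $i$ in its closed neighborhood.

Write $\chi(v)$ for the owner of a data point $v$. Fix $\xi_0\in\mathbb T$ and define

$$\pi(\text{root})=\xi_0\cdot\chi(\text{root}),\qquad\pi(v)=\pi(\operatorname{parent}(v))\cdot\chi(v).$$

If $u$ and $v$ are equal or adjacent, then so are their images, and hence $\pi(u)=\pi(v)\cdot\chi(u)$.

Suppose that $\alpha$ is supported on a fiber $\pi^{-1}(\xi)$. The restriction of $K\alpha$ to agent $i$ is then supported on $\pi^{-1}(\xi\cdot i)$. Adjacent points with the same owner lie in the same fiber, so $F_i$ is block diagonal with respect to the fibers. By induction, every chain model is supported on a single fiber.

*Fibers are small.* Let $\mu(\xi)$ be the fraction of leaves in $\pi^{-1}(\xi)$. Along a downward path, $\pi$ performs a random walk with transition operator $P=(I+\mathrm{Adj}_{\mathbb T})/M$.

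The adjacency operator of the $d$-regular tree has $\ell^2$ norm $2\sqrt{d-1}$ (Kesten, 1959). So for $M\ge4$,

$$\|P\|\le\frac{1+2\sqrt{M-2}}M\le\frac{1+2\sqrt2}4<2^{-1/16}.$$

Choose two independent uniform leaves. Their last common ancestor is $l$ levels above them with probability at most $2^{l-n}$. Given the leaves and the image $\xi$ of that ancestor, their images are independent with law $P^l\delta_\xi$. They coincide with probability $\|P^l\delta_\xi\|^2\le2^{-l/8}$. Therefore

$$\mathbb E\sum_\xi\mu(\xi)^2\le\sum_{l=0}^n2^{l-n}\,2^{-l/8}\le3\cdot2^{-n/8}.$$

By Markov's inequality, $\sum_\xi\mu(\xi)^2\le300\cdot2^{-n/8}$ with probability at least $0.99$. On this event, Cauchy–Schwarz shows that any $s$ fibers contain at most a fraction $\sqrt{300\,s\,2^{-n/8}}$ of the leaves. Apply (4). $\square$

## Appendix F: Several teachers

**Proof of Proposition 9.**

*Lower bound.* Expanding (3) expresses each $g_j$ as a linear combination of chain models, one for each teacher–student path ending at $j$. This includes the path consisting of $j$ alone.

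There are $T$ choices of endpoint. Walking backwards, a path branches only at merges, so each endpoint has at most $T^r$ maximal backward paths. Each of these has at most $T$ possible starting points. The output is therefore an ensemble of size at most $T^{r+2}$, which gives $T_M^{\,r+2}\ge S_M$.

*Upper bound.* Since $Q_t$ has real roots, it factors into at most $r+1$ real polynomials $Q^{(m)}$ of degree at most $d=\lceil t/(r+1)\rceil$, each with $Q^{(m)}(0)=1$. Write $Q^{(m)}(1+x)=1-(1+x)p^{(m)}(x)$. Starting from $\alpha^{(0)}=0$, phase $m$ computes

$$\alpha^{(m)}=\alpha^{(m-1)}+p^{(m)}(J)\,D^{-1}\big(y-A\alpha^{(m-1)}\big).$$

This multiplies the error vector by $Q^{(m)}(D^{-1}A)$, so the final error is at most $\varepsilon$.

It remains to implement a phase by steps of the form (3). Write $\alpha^{(m-1)}=\sum_i\beta_i$, where $\beta_i$ is a linear combination of models already trained by agent $i$. By linearity, $\beta_i=F_iz_i$, where $z_i$ is a linear combination of $y$ and the predictions of earlier models. Since $F_iA\beta_i=\beta_i$,

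$$F_i\big(y-A\alpha^{(m-1)}\big)=F_i\Big(y-z_i-\sum_{j\ne i}K\beta_j\Big).$$

This is one step of the form (3) for each agent, and these $M$ models sum to $D^{-1}(y-A\alpha^{(m-1)})$.

As in (1), applying $J,\dots,J^{d-1}$ to them needs only single-teacher steps. A phase therefore trains at most $M\sum_{l<d}(M-1)^l\le2M(M-1)^{d-1}$ models. The first phase has no merge, and each later phase adds at most one merge to any path. Since $d-1\le t/(r+1)$, the upper bound follows.

Finally, if $r+1\le t/\log t$, then $\log(2(r+1)M)=O\big(t\log M/(r+1)\big)$. The two bounds and Theorem 1 then give the stated order of $\log T_M$. $\square$
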